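# WHEN IS THE LIMITING FREE ENERGY PROCESS OF THE SK MODEL A SEMIMARTINGALE?

Claude

*Autonomous unpublished manuscript*

We consider the Sherrington–Kirkpatrick model with Brownian couplings, in a field made of a constant $h>0$ and a (possibly absent) reversed Brownian motion, as in Tindel [*Ann. Probab.* **33** (2005) 561–581]. At every temperature, the finite-dimensional distributions of the centered and rescaled free energy converge to those of a continuous Gaussian process $Y$. We prove that $Y$ is a semimartingale on $[0,T]$ if and only if the de Almeida–Thouless condition holds at all times up to $T$. In that case the law of $Y$ is equivalent to that of a Gaussian martingale.

**1. Introduction.** Fix $\beta>0$, $h>0$ and $b\ge0$. For $t\in[0,1]$ and $\sigma\in\{-1,1\}^N$, let

$$-H_{N,t}(\sigma)=\frac{\beta}{N^{1/2}}\sum_{i<j}B_{i,j}(t)\sigma_i\sigma_j+\sum_{i\le N}(bX_i(t)+h)\sigma_i,\tag{1}$$

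where the $B_{i,j}$ and the $X_i(1-\cdot)$ are independent standard Brownian motions. Write $Z_N(t)$ for the partition function, $\rho_t$ for the Gibbs average and $R_{1,2}=N^{-1}\sum_i\sigma_i^1\sigma_i^2$ for the overlap. Our object is the process

$$Y_N(t)=N^{-1/2}\big(\log Z_N(t)-\mathbf E[\log Z_N(t)]\big).$$

Set $a_t=\beta^2t$ and $w_t=b^2(1-t)$. At time $t$, (1) is a Sherrington–Kirkpatrick (SK) model at inverse temperature $a_t^{1/2}$, in a Gaussian field of variance $w_t$. With $z$ standard Gaussian, its replica symmetric overlap $\bar q_t$ and its de Almeida–Thouless (AT) parameter [10] are given by

$$\bar q_t=\mathbf E\tanh^2\big(h+z\sqrt{w_t+a_t\bar q_t}\big),\qquad A_t=a_t\,\mathbf E\operatorname{sech}^4\big(h+z\sqrt{w_t+a_t\bar q_t}\big).\tag{2}$$

Brownian couplings were introduced by Comets and Neveu [9]. For $h=b=0$ and $\beta<1$, they found fluctuations of order one, described by a Gaussian process with independent increments. Tindel [21] added the reversed Brownian motions, with $b=\beta\bar q_1^{1/2}$, a choice for which $\bar q_t$ is constant and $A_t=tA_1$. He wrote $Y_N$ as a semimartingale, and derived from Itô's formula, for small $\beta$, the central limit theorem for $Y_N(1)$ of Guerra and Toninelli [11].

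That semimartingale decomposition is valid for every $N$ and every temperature. We ask here whether the semimartingale property survives the limit $N\to\infty$. We will show that $Y_N$ always has a Gaussian limit $Y$, in the sense of finite-dimensional distributions, and that

$$Y\text{ is a semimartingale on }[0,T]\iff A_t\le1\text{ for all }t\le T.$$

For the path of [21] and $T=1$, this is the usual AT condition on $(\beta,h)$, with the critical line included.

The failure is a borderline one. On an interval following the first crossing of the line, $\mathbf E(Y_t-Y_s)^2$ is Brownian to leading order, with a negative correction of order $|t-s|^{3/2}$. Cheridito [8] proved that the sum of a Brownian motion and an independent fractional Brownian motion of index $H>1/2$ is a semimartingale exactly when $H>3/4$. The spin glass thus produces the critical exponent $2H=3/2$, with the opposite sign. We borrow from [8] the way of deciding the semimartingale property from a covariance.

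The closest result on the free energy is due to Chen, Dey and Panchenko [7]. They proved the central limit theorem at one fixed time and any temperature, by means of disorder chaos [4]. Our identification of $Y$ combines their method with a two-temperature bound in the manner of Chen [5]. Lopatto [14] proved that the AT condition implies replica symmetry in a constant field, and we adapt his argument. In physics, nonanalytic terms in free energy covariances are a known signature of replica symmetry breaking [13].

The main new difficulty is that the Parisi measure moves with $t$, and an irregular motion could cancel the term $|t-s|^{3/2}$. We rule this out by proving that the optimal martingale of the Parisi problem is Lipschitz in $t$, away from $t=0$. We must also show that the smallest overlap is marginally stable just after the crossing. For this we examine a hypothetical gap in the support of the Parisi measure, as Zhou [22] and Lopatto [15] did in zero field. The Parisi measure in a nonzero field is studied in [16], which we do not use. We prove marginal stability only on an initial stretch of the glass phase, which is all that the equivalence requires, and we do not address the tightness of $Y_N$.

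Section 2 constructs $Y$. Section 3 states and proves the results on its trajectories. The letter $\kappa$ stands for a finite positive constant, which may depend on $\beta,h,b$ and may differ between occurrences.

**2. The limit process.** We first collect the facts we need on the Parisi formula, and then prove the convergence of $Y_N$.

2.1. *Parisi measures along the path.* We index the Parisi equation by the variance of the cavity field, so that the equation does not depend on $t$. Let $L=\beta^2+b^2$. Let $\mathcal M$ be the set of probability measures on $[0,L]$, identified with their distribution functions; it is compact in $L^1$. For $\zeta\in\mathcal M$, let $\Phi_\zeta$ solve

$$\partial_\tau\Phi+\tfrac12\big(\Phi^{(2)}+\zeta(\tau)(\Phi^{(1)})^2\big)=0,\qquad\Phi(L,x)=\log\cosh x,\tag{3}$$

where $\Phi^{(k)}=\partial_x^k\Phi$. The following properties can be found in [1, 12] and [3], Lemma 3.1.

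(P1) The function $\Phi_\zeta(\tau,\cdot)$ is even, $|\Phi_\zeta^{(1)}|<1$ and $0<\Phi_\zeta^{(2)}\le1$. For each $k\ge1$, $\Phi_\zeta^{(k)}$ is continuous, is bounded uniformly in $\zeta$, and depends continuously on $\zeta$ in the supremum norm. Itô's formula applies to $\Phi_\zeta$ and to these derivatives.

Given a Brownian motion $W$, let $\xi_0=h$ and $d\xi_\tau=\zeta(\tau)\Phi_\zeta^{(1)}(\tau,\xi_\tau)d\tau+dW_\tau$. Set $m_\tau=\Phi_\zeta^{(1)}(\tau,\xi_\tau)$, $\chi_\tau=\Phi_\zeta^{(2)}(\tau,\xi_\tau)$ and $\Gamma_\zeta(\tau)=\mathbf E m_\tau^2$. Differentiating (3) gives

$$dm=\chi\,dW,\qquad d\chi=-\zeta\chi^2d\tau+\Phi^{(3)}dW,\qquad\Gamma'=\mathbf E\chi^2,\tag{4}$$

and the drift of $\Phi^{(3)}(\tau,\xi_\tau)$ is $-3\zeta\chi\Phi^{(3)}$. Hence, on an interval where $\zeta$ equals a constant $\mu$,

$$\begin{aligned}\Gamma''&=\mathbf E\big[(\Phi^{(3)})^2-2\mu\chi^3\big],\\ \Gamma'''&=\mathbf E\big[(\Phi^{(4)})^2-12\mu\chi(\Phi^{(3)})^2+6\mu^2\chi^4\big].\end{aligned}\tag{5}$$

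Since $h>0$, (P1) and compactness give $\kappa^{-1}\le\Gamma_\zeta(0)\le\Gamma_\zeta<1$.

For $t>0$, set $\ell_t(\tau)=(\tau-w_t)/a_t$. This is the overlap corresponding to the variance $\tau$. We take the next statement from [20, 2] (see [7], (6), for the Gaussian field) and [6], Theorem 2.

(P2) The limit of $N^{-1}\mathbf E\log Z_N(t)$ is the minimum of
$$\mathcal P_t(\zeta)=\log2+\Phi_\zeta(0,h)-\tfrac12\int_0^L\zeta\min(\ell_t,1)\,d\tau$$
over the $\zeta$ carried by $[w_t,w_t+a_t]$, and the minimizer $\zeta_t$ is unique. The map $\zeta\mapsto\Phi_\zeta(0,h)$ is convex, with derivative $\frac12\int(\tilde\zeta-\zeta)\Gamma_\zeta\,d\tau$ in the direction $\tilde\zeta-\zeta$.

Write $\Gamma_t$ and $m^t$ for the objects attached to $\zeta_t$. By (P2), $\zeta_t$ is characterized by

$$\int_0^L(\zeta-\zeta_t)(\Gamma_t-\ell_t)\,d\tau\ge0\tag{6}$$

for all $\zeta$ carried by $[w_t,w_t+a_t]$. As $\Gamma_t-\ell_t$ is positive on $[0,w_t]$ and negative on $[w_t+a_t,L]$, (6) extends to all $\zeta\in\mathcal M$. By Fubini's theorem, every $\tau$ in the support of $\zeta_t$ therefore satisfies

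$$\int_\tau^L(\Gamma_t-\ell_t)=J_t:=\min_{\tau'}\int_{\tau'}^L(\Gamma_t-\ell_t),\qquad\Gamma_t(\tau)=\ell_t(\tau),\qquad a_t\Gamma_t'(\tau)\le1.\tag{7}$$

Let $v_t$ be the smallest point of this support, and $f_t(x)=\Phi_{\zeta_t}^{(1)}(v_t,h+x)$. For $t=0$, set $v_0=b^2$ and $f_0=\tanh(h+\cdot)$. Define

$$q_t=\mathbf E f_t(W_{v_t})^2,\qquad\lambda_t=a_t\mathbf E f_t'(W_{v_t})^2,\qquad g_t=\mathbf E f_t''(W_{v_t})^2.\tag{8}$$

Since $\xi=h+W$ on $[0,v_t]$, (7) gives $v_t=w_t+a_tq_t$, $q_t\ge\kappa^{-1}$ and $\lambda_t\le1$. Marginal stability is the equality $\lambda_t=1$.

For $|y|\le(v_sv_t)^{1/2}$, let $(U,U')$ be a centered Gaussian pair with variances $v_s,v_t$ and covariance $y$. With $e_k(t)=\mathbf E f_t^{(k)}(W_{v_t})$, Mehler's formula reads

$$\varphi_{s,t}(y):=\mathbf E[f_s(U)f_t(U')]=\sum_{k\ge0}e_k(s)e_k(t)\frac{y^k}{k!}.\tag{9}$$

Each derivative $\varphi_{s,t}^{(k)}(y)=\mathbf E[f_s^{(k)}(U)f_t^{(k)}(U')]$ is bounded uniformly in $s,t,y$. For $s\le t$ and $t>0$, the Cauchy–Schwarz inequality gives

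$$|\varphi_{s,t}|\le\sqrt{q_sq_t},\qquad a_s|\varphi_{s,t}'|\le\sqrt{\lambda_s\lambda_t\,s/t},\qquad w_t+a_s\sqrt{q_sq_t}\le\sqrt{v_sv_t}.\tag{10}$$

Thus, for $s\le t$ and $r\in[0,1]$, the map $F_r(c)=\varphi_{s,t}(r(w_t+a_sc))$ is defined when $r|c|\le\sqrt{q_sq_t}$. It is $r$-Lipschitz and bounded by $\sqrt{q_sq_t}$. It has a fixed point $c_r=c_r(s,t)$, which is unique if $r<1$ or $s<t$. We set $c_r(t,s)=c_r(s,t)$.

2.2. *Central limit theorem for the process.* Let $\mathbf g$ denote the whole Gaussian disorder, let $\mathbf g'$ be an independent copy, and set $\mathbf g_r=r\mathbf g+(1-r^2)^{1/2}\mathbf g'$. Under $\rho_{s,t,r}$, the configuration $\sigma^1$ is drawn from the Gibbs measure at time $s$ with disorder $\mathbf g$, and $\sigma^2$ is drawn independently at time $t$ with disorder $\mathbf g_r$.

PROPOSITION 2.1. *For $s,t\in[0,1]$ and $0<r<1$, we have $\mathbf E\rho_{s,t,r}(|R_{1,2}-c_r(s,t)|)\to0$.*

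PROOF. By symmetry, we may assume $s\le t$.

STEP 1. The disorder chaos theorem ([4], in the form given in [7], (30)) says that $R_{1,2}$ converges in probability under $\mathbf E\rho_{t,t,r}$ to a constant in $[0,q_t]$. For $t=0$, this is the law of large numbers. The form $(V,V')\mapsto\mathbf E[V(\mathbf g)V'(\mathbf g_r)]$ is symmetric and nonnegative. Expanding $R_{1,2}^{2n}$ into products of spins, we get

$$\mathbf E\rho_{s,t,r}(R_{1,2}^{2n})\le\big(\mathbf E\rho_{s,s,r}(R_{1,2}^{2n})\,\mathbf E\rho_{t,t,r}(R_{1,2}^{2n})\big)^{1/2}\le(q_sq_t)^n+o(1).$$

Since $n$ is arbitrary, the event $r|R_{1,2}|>\sqrt{q_sq_t}$ has vanishing probability.

STEP 2. Fix a possible value $c$ of the overlap with $r|c|\le\sqrt{q_sq_t}$. Let $Np_N(c)$ be the expected logarithm of the partition function of the pair, restricted to $R_{1,2}=c$. We bound it by Guerra's interpolation.

Put $(t_1,t_2)=(s,t)$. Approximate $\zeta_{t_j}$ by a finitely supported $\zeta^j$ whose extreme atoms are $v_{t_j}$ and $w_{t_j}+a_{t_j}$. Take two independent Ruelle cascades, with leaves $\alpha^j$, whose overlaps $Q_j$ are distributed as $\ell_{t_j}$ under $\zeta^j$. (A system at time $0$ needs no cascade, and $\mathcal P_0$ stands for its free energy.)

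On these cascades, let $y^j$ be independent centered Gaussian fields with covariance $a_{t_j}Q_j^2/2$. Let $(z_i^1,z_i^2)_{i\le N}$ be i.i.d. centered Gaussian fields with covariances $a_{t_j}Q_j$ and constant cross-covariance $ra_sc$. Our restriction on $c$ allows us to obtain the latter by correlating only the variables at the two roots.

Denote by $K^j$ and $h_i^j$ the interaction and the external fields of the two systems. For $u\in[0,1]$, consider the energy

$$\sum_{j=1,2}\Big[\sqrt u\,\big(K^j(\sigma^j)+\sqrt N\,y^j(\alpha^j)\big)+\sum_i\big(\sqrt{1-u}\,z_i^j(\alpha^j)+h_i^j\big)\sigma_i^j\Big]$$

on $\{R_{1,2}=c\}$, with the product of the cascade weights. For two replicas of the pair, let $R^{jk}$ be the overlap of $\sigma^j$ in the first with $\sigma^k$ in the second. Up to an additive constant, the $u$-derivative of the covariance of the energy is

$$\frac N2\Big[\sum_ja_{t_j}(R^{jj}-Q_j)^2+ra_s\big((R^{12}-c)^2+(R^{21}-c)^2\big)\Big].$$

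This is nonnegative, and it vanishes when the replicas coincide. By Gaussian integration by parts, the restricted free energy is nonincreasing in $u$. The cascade representation of the Parisi functional ([18], Chapter 3) and Jensen's inequality then yield

$$p_N(c)\le\mathcal P_s(\zeta^1)+\mathcal P_t(\zeta^2)+N^{-1}\log\mathbf P_0(R_{1,2}=c),$$

where $\mathbf P_0$ is the averaged unrestricted Gibbs measure at $u=0$.

Condition on the total fields $x_i^j$ at the roots, external fields included. The two systems are then independent. In each of them, the averaged law of the Gaussian variables along the sampled branch has density $\prod_k\exp(\mu_k(V_{k+1}-V_k))$, where the $\mu_k$ are the cascade parameters and the $V_k$ are the terms of the Parisi recursion ([18], Chapters 2 and 4). Each $V_k$ is a sum over sites. The spins are therefore independent, with means $\Phi^{(1)}_{\zeta^j}(v_{t_j},x_i^j)$.

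The pairs $(x_i^1-h,x_i^2-h)$ are i.i.d., with variances $v_s,v_t$ and covariance $r(w_t+a_sc)$. Thus the products $\sigma_i^1\sigma_i^2$ are i.i.d. under $\mathbf P_0$, and their mean tends to $F_r(c)$ as $\zeta^j\to\zeta_{t_j}$. Hoeffding's inequality gives

$$p_N(c)\le\mathcal P_s(\zeta_s)+\mathcal P_t(\zeta_t)-\tfrac12(c-F_r(c))^2.\tag{11}$$

STEP 3. We have $|c-F_r(c)|\ge(1-r)|c-c_r|$. By (11), (P2) and Gaussian concentration of the free energies, each value $c$ of Step 2 with $|c-c_r|\ge\varepsilon$ has exponentially small probability, uniformly in $c$. There are at most $N+1$ such values, and Step 1 covers the remaining ones. □

THEOREM 2.2. *For all $\beta,h>0$ and $b\ge0$, the finite-dimensional distributions of $Y_N$ converge to those of a centered Gaussian process $Y$. For $s\le t$, its covariance is*

$$\begin{aligned}C(s,t)&=\int_0^1\Big(w_tc_r+\frac{a_s}2c_r^2\Big)dr\\&=\max_{|c|\le\sqrt{q_sq_t}}\Big\{\int_0^{w_t+a_sc}\varphi_{s,t}(y)\,dy-\frac{a_s}2c^2\Big\}.\end{aligned}\tag{12}$$

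PROOF. A finite combination $V=\sum_kx_kY_N(t_k)$ is a function of finitely many independent standard Gaussian variables. The Gaussian covariance formula gives

$$\mathbf E[Ve^{\iota uV}]=\iota u\int_0^1\mathbf E\big[e^{\iota uV(\mathbf g)}\,\nabla V(\mathbf g)\cdot\nabla V(\mathbf g_r)\big]dr,$$

where $\iota^2=-1$. For $s\le t$,

$$\nabla Y_N(s)(\mathbf g)\cdot\nabla Y_N(t)(\mathbf g_r)=\rho_{s,t,r}\Big(w_tR_{1,2}+\frac{a_s}2(R_{1,2}^2-N^{-1})\Big).$$

By Proposition 2.1 and dominated convergence, $\psi_N(u)=\mathbf Ee^{\iota uV}$ satisfies

$$\psi_N'(u)=-u\Big(\sum_{k,l}x_kx_lC(t_k,t_l)\Big)\psi_N(u)+o(1)$$

locally uniformly, with $C$ given by the first line of (12). Gronwall's lemma yields the convergence.

For the second line, let $\Psi(r)$ be the maximum over $|c|\le\sqrt{q_sq_t}$ of the concave function $\int_0^{r(w_t+a_sc)}\varphi_{s,t}-ra_sc^2/2$. It is attained at the critical point $c_r$. Hence $\Psi'(r)=w_tc_r+a_sc_r^2/2$ on $(0,1)$, while $\Psi$ is continuous on $[0,1]$ and $\Psi(0)=0$. □

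**3. The semimartingale property.** We use the filtration generated by $Y$, with its usual augmentation. A process that is not a semimartingale in its own filtration is not one in any larger filtration.

3.1. *Statement of the results.* Set $\theta(x)=b^2x+\beta^2x^2/2$.

THEOREM 3.1. *Let $\beta,h>0$, $b\ge0$ and $T\in(0,1]$. The process $Y$ has a continuous version, and the following are equivalent:*

(a) *$A_t\le1$ for all $t\in[0,T]$.*

(b) *The law of $Y$ on $C[0,T]$ is equivalent to that of $Y_0+\int_0^\cdot\theta(q_t)^{1/2}dW_t$, where $W$ is a Brownian motion independent of $Y_0$.*

(c) *$Y$ is a semimartingale on $[0,T]$.*

The next theorem describes what happens beyond the line. Its first point shows that part of the quadratic variation is lost in the limit.

THEOREM 3.2. *Under the same assumptions:*

1. *Along uniform partitions of $[0,T]$, the quadratic variation of $Y$ converges in $L^2$ to $\int_0^T\theta(q_t)dt$. This is at most $\lim_N\mathbf E\langle Y_N\rangle_T$, with equality if and only if* (a) *holds.*

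2. *Let $I\subset(0,1]$ be a nondegenerate compact interval on which $\lambda_t=1$. Then $Y$ is not a semimartingale on $I$. Uniformly for $s<t$ in $I$,*
$$\mathbf E(Y_t-Y_s)^2=\theta(q_t)(t-s)-\gamma_t(t-s)^{3/2}+O((t-s)^{7/4}),\tag{13}$$
*where $\gamma_t=\frac23g_t^{-1/2}(\theta'(q_t)/a_t)^{3/2}>0$.*

3. *If $A_t>1$ for some $t\in[0,1]$, and $t_*$ is the infimum of such times, then $\lambda_t=1$ on $[t_*,t_*+\varepsilon]$ for some $\varepsilon>0$.*

3.2. *Regularity in time of the Parisi martingale.* In this subsection and the next, we take $t_0\le s<t\le1$ for a fixed $t_0>0$, on which the constants may depend, and we set $\delta=t-s$.

In this range, $v_t\ge\tau_0$ for some $\tau_0>0$. We also have $g_t\ge\kappa^{-1}$. Indeed, $\mathbf E\Phi_\zeta^{(3)}(\tau,h+W_\tau)^2$ is continuous on $\mathcal M\times[\tau_0,L]$, and it is positive because $\Phi_\zeta^{(1)}$ is bounded and strictly increasing in $x$.

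PROPOSITION 3.3. *If $m^s$ and $m^t$ are built from the same Brownian motion, then $d:=\|m_L^s-m_L^t\|_{L^2}\le\kappa\delta$.*

PROOF. STEP 1. We first quantify the convexity argument of [2]. For a bounded progressive process $u$, let $\hat\xi=h+W+\int_0^\cdot\zeta_su\,d\tau$ and $\eta_\tau=u_\tau-\Phi_{\zeta_s}^{(1)}(\tau,\hat\xi_\tau)$. Itô's formula gives

$$\Phi_{\zeta_s}(0,h)=\mathbf E\Big[\log\cosh\hat\xi_L-\tfrac12\int\zeta_su^2+\tfrac12\int\zeta_s\eta^2\Big].$$

Take $u=m^t$, and subtract the same identity written for $\zeta_t$, in which $\eta=0$. Since $0\le(\log\cosh)''\le1$,

$$\log\cosh x'\ge\log\cosh x+(x'-x)\tanh x+\tfrac12(\tanh x'-\tanh x)^2.$$

Apply this with $x=\xi_L^t$ and $x'=\hat\xi_L$. We have $\tanh\xi^t_L=m^t_L$, and the martingale property gives $\mathbf E[m_L^t(\hat\xi_L-\xi_L^t)]=\int(\zeta_s-\zeta_t)\Gamma_t$. Hence

$$\Phi_{\zeta_s}(0,h)-\Phi_{\zeta_t}(0,h)-\tfrac12\int(\zeta_s-\zeta_t)\Gamma_t\ge\tfrac12\mathbf E\Big[(\tanh\hat\xi_L-m_L^t)^2+\int\zeta_s\eta^2\Big].$$

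By Gronwall's lemma, $|\hat\xi_L-\xi_L^s|\le e^L\int\zeta_s|\eta|$, so the right-hand side is at least $d^2/\kappa$. Exchange $s$ and $t$, add the two inequalities, and use (6):

$$d^2\le\kappa\int(\zeta_s-\zeta_t)(\Gamma_s-\Gamma_t)\le\kappa\int(\zeta_s-\zeta_t)(\ell_s-\ell_t).$$

The function $\ell_s-\ell_t$ is affine, with coefficients $O(\delta)$. With $M_k(t)=\int\tau^kd\zeta_t(\tau)$, we obtain

$$d^2\le\kappa\delta\big(|M_1(s)-M_1(t)|+|M_2(s)-M_2(t)|\big).\tag{14}$$

STEP 2. These two moments can be recovered from $m_L^t$. From (4) and $\chi_L=1-m_L^2$,

$$\mathbf E\chi^t_\tau=1-\Gamma_t(L)+\int_\tau^L\zeta_t\Gamma_t'=1-\int\Gamma_t(\tau\vee\tau')\,d\zeta_t(\tau').$$

Moreover, $\mathbf E[m_L^tW_\tau]=\int_0^\tau\mathbf E\chi^t$. For $\tau'$ in the support of $\zeta_t$, (7) gives

$$\int_0^L\Gamma_t(\tau\vee\tau')d\tau=\tau'\ell_t(\tau')+\int_{\tau'}^L\ell_t+J_t=\frac{\tau'^2}{2a_t}+\int_0^L\ell_t+J_t.$$

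Therefore

$$\mathbf E[m_L^tW_{\tau_0}]=\tau_0\big(1-\ell_t(M_1(t))\big),\qquad\mathbf E[m_L^tW_L]=L-\frac{M_2(t)}{2a_t}-\int_0^L\ell_t-J_t.$$

Since $|\Gamma_s-\Gamma_t|\le2d$, we have $|J_s-J_t|\le\kappa(d+\delta)$. The two identities give $|M_k(s)-M_k(t)|\le\kappa(d+\delta)$ for $k=1,2$. Then (14) becomes $d^2\le\kappa\delta(d+\delta)$, which proves the claim. □

3.3. *Increments of the limit.* Define

$$G_{s,t}(y)=\int_0^y\varphi_{s,t}-\frac{(y-w_t)^2}{2a_s},\qquad|y|\le\sqrt{v_sv_t}.$$

By (10) and (12), this function is concave, and it reaches its maximum $C(s,t)$ at the critical point $y^*=w_t+a_sc_1(s,t)$.

Write $G_t=G_{t,t}$. On $[0,v_t]$ we have $G_t'=\Gamma_t-\ell_t$, and $G_t'''\ge0$ by (9). At the endpoint,

$$G_t(v_t)=C(t,t),\quad G_t'(v_t)=0,\quad G_t''(v_t)=-\frac{1-\lambda_t}{a_t},\quad G_t'''(v_t)=g_t.$$

As $g_t\ge\kappa^{-1}$ and the fourth derivative is bounded, it follows that

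$$-G_t''(v_t-x)\ge x/\kappa,\qquad G_t'(v_t-x)\ge x^2/\kappa,\qquad0\le x\le v_t.\tag{15}$$

Set $v=\min(v_s,v_t)$. For $0\le y\le v$,

$$\varphi_{s,t}(y)=\mathbf E[m_y^sm_y^t]=\tfrac12\big(\Gamma_s(y)+\Gamma_t(y)\big)-\tfrac12\mathbf E(m_y^s-m_y^t)^2.$$

Proposition 3.3 and an expansion of the quadratic term thus give, on $[0,v]$,

$$|G_s'-G_t'|\le\kappa\delta,\qquad G_{s,t}=\tfrac12(G_s+G_t)-\tfrac\delta2\,\theta\circ\ell_t+O(\delta^2),\tag{16}$$

where the remainder is estimated in the $C^1$ norm.

PROPOSITION 3.4. *We have $|v_s-v_t|+|q_s-q_t|+|y^*-v|\le\kappa\delta^{1/2}$, and*

$$\mathbf E(Y_t-Y_s)^2=\theta(q_t)\delta+O(\delta^{3/2}).\tag{17}$$

*If $\lambda_s=\lambda_t=1$, then $|q_s-q_t|\le\kappa\delta^{3/4}$, $|g_s-g_t|\le\kappa\delta^{1/2}$, and* (13) *holds.*

PROOF. We may assume that $\delta$ is small. One of $G_s'(v)$ and $G_t'(v)$ vanishes, so by (16) both are $O(\delta)$, and so is $G_{s,t}'(v)$. Then (15) gives $|v_s-v_t|\le\kappa\delta^{1/2}$, and the same bound follows for $q_t=\ell_t(v_t)$.

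By (15) and (16), $G_{s,t}'(v-K\delta^{1/2})>0$ for a large constant $K$. Hence $v-K\delta^{1/2}\le y^*\le\sqrt{v_sv_t}$, which bounds $|y^*-v|$. By concavity, each of $G_s(v)$, $G_t(v)$ and $G_{s,t}(v)$ is within $\kappa\delta^{3/2}$ of the corresponding maximum. Evaluating (16) at $v$ gives (17).

Now assume $\lambda_s=\lambda_t=1$. On $[0,v]$, the function $G_s'-G_t'$ is $O(\delta)$ and has a bounded fourth derivative. The Landau–Kolmogorov interpolation inequality yields

$$|G_s''-G_t''|\le\kappa\delta^{3/4},\qquad|G_s'''-G_t'''|\le\kappa\delta^{1/2}.$$

One of $G_s''(v)$ and $G_t''(v)$ vanishes, so (15) now gives $|v_s-v_t|\le\kappa\delta^{3/4}$. The bounds on $q$ and $g$ follow. For fixed $K$ and $0\le x\le K\delta^{1/2}$, Taylor's formula and (16) give

$$G_{s,t}(v-x)=\frac{C(s,s)+C(t,t)-\theta(q_t)\delta}2+\frac{\theta'(q_t)\delta}{2a_t}x-\frac{g_t}6x^3+O(\delta^{7/4}).$$

The part depending on $x$ has maximum $\frac12\gamma_t\delta^{3/2}$, reached at $x^2=\theta'(q_t)\delta/(a_tg_t)$. If $K$ is large, this part is nonpositive at both ends of the range. The concave function $G_{s,t}$ therefore attains its global maximum in that range, and (13) follows. □

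PROOF OF THEOREM 3.2, POINT 2. Only the first assertion remains. By Stricker's theorem [19] (see also [8]), a Gaussian semimartingale is a quasimartingale in its own filtration $(\mathcal F_t)$. This means that the sums

$$\sum_i\mathbf E\big|\mathbf E[Y_{t_{i+1}}-Y_{t_i}\mid\mathcal F_{t_i}]\big|\tag{18}$$

are bounded over all partitions of $I$.

Take a uniform partition of mesh $\delta$, with increments $\Delta_i=Y_{t_{i+1}}-Y_{t_i}$, and fix an integer $K$. By Proposition 3.4, the coefficients in (13) can be frozen at $t_i$ over $K+1$ consecutive steps, at a cost $O_K(\delta^{7/4})$. Polarization gives, for $i\ge K$ and $1\le j\le K$,

$$\mathbf E[\Delta_i\Delta_{i-j}]=-\gamma_{t_i}n_j\delta^{3/2}+O_K(\delta^{7/4}),$$

where

$$n_j=\tfrac12\big((j+1)^{3/2}-2j^{3/2}+(j-1)^{3/2}\big)\ge\tfrac38(j+1)^{-1/2}.$$

Let $S_K=\sum_{j\le K}n_j^2$ and $V_i=\sum_{j\le K}n_j\Delta_{i-j}$. Then $V_i$ is $\mathcal F_{t_i}$-measurable. As $\delta\to0$, uniformly in $i$,

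$$\mathbf EV_i^2\sim\theta(q_{t_i})S_K\delta,\qquad|\mathbf E[\Delta_iV_i]|\sim\gamma_{t_i}S_K\delta^{3/2}.$$

For small $\delta$, the centered Gaussian variable $\mathbf E[\Delta_i\mid\mathcal F_{t_i}]$ thus has standard deviation at least $S_K^{1/2}\delta/\kappa$, with $\kappa$ independent of $K$. The lower limit of (18) is at least $|I|S_K^{1/2}/\kappa$. Since $S_K\to\infty$, the sums (18) are unbounded. □

3.4. *Up to the AT line.* We need two inequalities. The second one will be used in Section 3.5.

LEMMA 3.5. *Let $0<h<v$. Let $\xi_v\sim\mathcal N(h,v)$, and $d\xi_\tau=\tanh(\xi_\tau)d\tau+dW_\tau$ for $\tau\ge v$. Set $I_k=\mathbf E\operatorname{sech}^{2k}\xi_\tau$. Then $4I_3\ge3I_2$ for all $\tau\ge v$, and $10I_4\ge11I_3-2I_2$ for $\tau=v$.*

PROOF. The even part of the density of $\xi_v$ is $p(x)\cosh x$, where $p$ is proportional to

$$e^{-x^2/2v}\frac{\cosh(hx/v)}{\cosh x}=e^{-x^2/2v}\prod_{n\ge1}\frac{\pi^2(n-\frac12)^2+(h/v)^2x^2}{\pi^2(n-\frac12)^2+x^2}.$$

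Every factor is a positive, decreasing and convex function of $x^2$. Hence so is $p$, and $-p'(x)/x$ is nonnegative and nonincreasing on $(0,\infty)$.

The diffusion is the Doob transform of Brownian motion by $\cosh$. At time $\tau$, the function $p$ is therefore replaced by a multiple $p_\tau$ of its convolution with a centered Gaussian density. This function is still even and nonincreasing on $\mathbb R_+$.

Write $S=\operatorname{sech}$, so that $I_k=\int S^{2k-1}p_\tau$ and $(S^n\tanh)'=(n+1)S^{n+2}-nS^n$. Integration by parts gives $4I_3-3I_2=-\int S^3\tanh\cdot\,p_\tau'\ge0$. For $\tau=v$, it also gives

$$10I_4-11I_3+2I_2=\frac23\int_0^\infty j(x)\frac{-p'(x)}x\,dx,\qquad j(x)=(5S^5-2S^3)\,x\tanh x.$$

The function $j$ is positive before some point $x_0$ and negative after it. Moreover,

$$\int_0^\infty j=\int_0^\infty\big(S^5-\tfrac23S^3\big)=\frac{3\pi}{16}-\frac\pi6>0.$$

Replacing $-p'(x)/x$ by its value at $x_0$ can only lower the integral, which is therefore nonnegative. □

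The next lemma extends [14] to our Gaussian fields, with the same division into two cases. Its first assertion is the classical Latała–Guerra argument.

LEMMA 3.6. *The solution $\bar q_t$ of* (2) *is unique, and $\bar q_t$ and $A_t$ are smooth on $[0,1]$ and analytic on $(0,1]$. For $t>0$, $\zeta_t$ is a Dirac mass if and only if $A_t\le1$. In that case $q_t=\bar q_t$, $\lambda_t=A_t$, $f_t=\tanh(h+\cdot)$, and $v_t$ is the only zero of $\Gamma_t-\ell_t$. If $A_t=1$, then $h<v_t$.*

PROOF. Let $\psi(x)=\mathbf E\tanh^2U$, where $U=h+x^{1/2}z$. For $x>0$,

$$x\psi'(x)=\mathbf E[(U-h)\tanh U\operatorname{sech}^2U]<\psi(x),$$

because $\mathbf E[\tanh U\operatorname{sech}^2U]\ge0$ and $|U|\operatorname{sech}^2U<|\tanh U|$ almost surely. Thus $a_t\psi'(w_t+a_tq)<1$ at any solution $q$ of (2). This gives uniqueness, and the implicit function theorem gives the regularity.

If $\zeta_t$ is a Dirac mass, then $f_t=\tanh(h+\cdot)$, so that $q_t=\bar q_t$ and $A_t=\lambda_t\le1$.

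Conversely, assume $A_t\le1$. Let $\Gamma$ be attached to the Dirac mass at $v=w_t+a_t\bar q_t$, so that $\Gamma(v)=\ell_t(v)$ and $a_t\Gamma'(v)=A_t$. By (6), it suffices to show that $a_t\Gamma'(\tau)<1$ for $\tau\ne v$. On $[0,v]$, $\Gamma'$ is a nonconstant power series with nonnegative coefficients, which settles $\tau<v$. For $\tau\ge v$, we have $\Gamma'=\mathbf E\operatorname{sech}^4\xi_\tau$.

If $h<v$, then (5) and Lemma 3.5 give $\Gamma''=4I_2-6I_3<0$ after $v$, as required.

If $h\ge v$, then $\bar q_t\ge\mathbf E\tanh^2U$ with $U=v+v^{1/2}z$. The product of the density of $U$ with $1-\tanh$ is even, so $\mathbf E[U\tanh U]=v$. The Cauchy–Schwarz inequality gives $\bar q_t\ge v/(1+v)$. Since $a_t\le v/\bar q_t$, we get, for all $\tau\ge v$,

$$a_t\Gamma'(\tau)<a_t(1-\Gamma(\tau))\le a_t(1-\bar q_t)\le1.$$

In particular, $A_t<1$ in this case. □

PROPOSITION 3.7. *Assume* (a). *Then $C$ is Lipschitz on $[0,T]^2$, and* (b) *holds.*

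PROOF. STEP 1. Let $\Lambda(x,x',y)$ be the covariance of $\log\cosh(h+U)$ and $\log\cosh(h+U')$, for a centered Gaussian pair with variances $x,x'\le L$ and covariance $y$. By Gaussian integration by parts, all its derivatives are bounded and extend continuously to degenerate pairs. By Lemma 3.6, $v_t$ is smooth on $[0,T]$, and for $s\le t$,

$$C(s,t)=\Theta(s,t,c_1(s,t)),\qquad\Theta(s,t,c)=\Lambda(v_s,v_t,w_t+a_sc)-\tfrac12a_sc^2.$$

For $0<s<t$, set $D=1-a_s\varphi_{s,t}'(y^*)\in(0,2)$. The implicit function theorem gives $|\partial_sc_1|\le\kappa/D$. As $\partial_c\Theta=0$ at $c_1$, we have $\partial_sC=\partial_s\Theta$ and $\partial_tC=\partial_t\Theta$. Thus $C$ is Lipschitz, and off the diagonal the kernel $k=\partial_s\partial_tC$ satisfies $|k|\le\kappa/D$.

By Proposition 3.4, $c_1\to q_t$ at the diagonal. The function $s\mapsto\partial_tC(s,t)$ therefore jumps at $s=t$ by $(\partial_s\Theta-\partial_t\Theta)(t,t,q_t)$. This jump equals $\theta(q_t)$, because $\Lambda$ is symmetric in its first two variables.

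STEP 2. We claim that

$$D^2\ge\kappa^{-1}\big((1-A_s)^2+t-s\big).\tag{19}$$

By (10), $2D\ge\max(1-A_s,\delta)$, where $\delta=t-s$. It remains to prove $D^2\ge\delta/\kappa$ when $1-A_s$ and $\delta$ are both below a small constant. Then $s\ge A_s/\beta^2$ is bounded below, and Section 3.3 applies.

Since $v_t$ and $\lambda_t=A_t$ are Lipschitz, $G_s'(v)$ and $G_t'(v)$ are at most $\kappa\delta(1-A_s+\delta)$. By (16), $G_{s,t}'(v)\le-\delta/\kappa$, so that $x=v-y^*>0$. On $[y^*,v]$, the function $G_{s,t}'''=\partial_y^3\Lambda(v_s,v_t,\cdot)$ is close to $g_t$, hence bounded below by $\kappa^{-1}$. Recalling that $-G_{s,t}''(y^*)=D/a_s$ and $G_{s,t}''(v)\le0$, we get

$$\frac D{a_s}\ge\frac x\kappa,\qquad\frac{Dx}{a_s}\ge-G_{s,t}'(v)\ge\frac\delta\kappa.$$

Multiplying these inequalities proves (19). Consequently,

$$\int_0^T\!\!\int_0^Tk^2\le\kappa\int_0^T\log\big(1+(1-A_s)^{-2}\big)ds.$$

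This is finite. Indeed, $A_0=0$, and by analyticity $1-A_s$ has finitely many zeros, each of finite order.

STEP 3. For step functions $\phi$, Step 1 gives

$$\mathbf E\Big(\int\phi\,dY\Big)^2=\int\theta(q_t)\phi(t)^2dt+\iint k(s,t)\phi(s)\phi(t)\,ds\,dt$$

and $\mathbf E[Y_0\int\phi\,dY]=\int\phi(t)\,\partial_tC(0,t)dt$. These identities extend to $\phi\in L^2$. On the Gaussian space $\mathbb RY_0\oplus L^2(\theta(q_t)dt)$ of the process in (b), the covariance of $Y$ is therefore the identity plus a Hilbert–Schmidt operator. By the Feldman–Hájek theorem, (b) holds provided this covariance operator is injective.

For $r<1$, the kernel $c_r$ is the limit of the iterates, started from $0$, of

$$c(s,t)\longmapsto\sum_{n\ge0}\frac{r^n}{n!}e_n(s)e_n(t)\big(w_{s\vee t}+a_{s\wedge t}\,c(s,t)\big)^n.$$

The kernels $w_{s\vee t}$ and $a_{s\wedge t}$ are positive semidefinite. By Schur's product theorem, so is $c_r(s,t)-e_0(s)e_0(t)$. By (12), so is $C(s,t)-\frac12a_{s\wedge t}e_0(s)^2e_0(t)^2$.

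Hence $xY_0+\int\phi\,dY=0$ implies $\int\phi\,d(e_0^2W)=0$, that is,

$$\phi(t)e_0(t)^2+\int_t^T\phi\,(e_0^2)'=0\quad\text{for almost every }t.$$

The function $e_0(t)=\mathbf E\tanh(h+v_t^{1/2}z)$ is smooth and positive. Gronwall's lemma gives $\phi=0$, and then $xY_0=0$. □

3.5. *Beyond the AT line.* We can now complete both proofs.

PROOF OF THEOREM 3.2, POINT 3. We have $0<t_*<1$ and $\lambda_{t_*}=A_{t_*}=1$. By analyticity, $A_t>1$ on a right neighborhood of $t_*$. Set $v=v_{t_*}$, so that $h<v$ by Lemma 3.6. Suppose that $\lambda_t<1$ along a sequence $t\downarrow t_*$.

By Proposition 3.3, $E_t:=\Gamma_t-\ell_t$ converges uniformly to $E_{t_*}$, whose only zero is $v$. By (7), the support of $\zeta_t$ shrinks to $\{v\}$. It is not a single point, because $A_t>1$. As $E_t'(v_t)<0$, the point $v_t$ is isolated in the support. Let $v_t^+$ be the next point of the support, and let $\mu_t$ be the value of $\zeta_t$ on $(v_t,v_t^+)$.

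By (7), $E_t=0$ and $E_t'\le0$ at both ends of this gap, and the integral of $E_t$ over the gap vanishes. With $\omega(\tau)=(\tau-v_t)(v_t^+-\tau)$, integration by parts gives

$$\int_{v_t}^{v_t^+}\omega E_t''=0,\qquad\int_{v_t}^{v_t^+}\omega E_t'''=(v_t^+-v_t)\big(E_t'(v_t)+E_t'(v_t^+)\big)\le0.$$

Thus $\Gamma_t''=0$ at some point of the gap, and $\Gamma_t'''\le0$ at some point of the gap.

Extract a subsequence along which $\mu_t\to\mu\in[0,1]$. On the gap, $|\xi_\tau^t-h-W_\tau|\le v_t^+-v_t$. By (P1), we can therefore pass to the limit in (5), where the $\Phi^{(k)}$ become the derivatives of $\log\cosh$ at $h+W_v$. These derivatives satisfy $(\Phi^{(3)})^2=4\chi^2(1-\chi)$ and $\Phi^{(4)}=4\chi-6\chi^2$. With $I_k=\mathbf E\operatorname{sech}^{2k}(h+W_v)$, we find

$$4(I_2-I_3)=2\mu I_3,\qquad16I_2-48I_3+36I_4-48\mu(I_3-I_4)+6\mu^2I_4\le0.$$

Equivalently,

$$I_2=(1+\mu/2)I_3,\qquad(36+48\mu+6\mu^2)I_4\le(32+40\mu)I_3.\tag{20}$$

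With the first relation, Lemma 3.5 gives $\mu\le2/3$ and $10I_4\ge(9-\mu)I_3$. But

$$(9-\mu)(36+48\mu+6\mu^2)-10(32+40\mu)=(1-\mu)(4+6\mu^2)>0,$$

which contradicts the second relation in (20). □

PROOF OF THEOREM 3.1. Since $A_t\le\beta^2t$, Proposition 3.7 applies near $0$. Together with (17), it gives $\mathbf E(Y_t-Y_s)^2\le\kappa|t-s|$ on $[0,1]$, so $Y$ has a continuous version.

Proposition 3.7 shows that (a) implies (b). Girsanov's theorem shows that (b) implies (c). If (a) fails, then $t_*<T$, and points 2 and 3 of Theorem 3.2 provide a subinterval of $[0,T]$ on which $Y$ is not a semimartingale. Hence (c) fails. □

PROOF OF THEOREM 3.2, POINT 1. Let $\delta$ be the mesh. The squared increments in $[0,t_0]$ contribute at most $\kappa t_0$ in $L^2$ norm, so it suffices to work on $[t_0,T]$. There, (17) gives the limit of the mean.

Group the increments into blocks of $K$ consecutive ones. By Proposition 3.4 and polarization, two distinct increments in a block have covariance $O_K(\delta^{3/2})$. The sum of squares over a block thus has variance at most $\kappa K\delta^2+O_K(\delta^3)$. By the triangle inequality, the standard deviation of the whole sum is at most $\kappa K^{-1/2}+o(1)$. Letting $K\to\infty$ proves the convergence.

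On the other hand, Itô's formula gives, as in [21],

$$\langle Y_N\rangle_T=\int_0^T\rho_t(\theta(R_{1,2}))\,dt-\frac{\beta^2T}{2N}.$$

By the differentiability of the Parisi formula [17], $\mathbf E\rho_t(R_{1,2}^p)\to\int\ell_t^p\,d\zeta_t$ for $p=2$ if $a_t>0$, and also for $p=1$ if in addition $w_t>0$. Hence

$$\lim_N\mathbf E\langle Y_N\rangle_T=\int_0^T\!\!\int\theta(\ell_t(\tau))\,d\zeta_t(\tau)\,dt.$$

The inner integral is at least $\theta(q_t)$, with equality exactly when $\zeta_t$ is a Dirac mass. Lemma 3.6 and the continuity of $A_t$ finish the proof. □
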